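\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathcal{X}}

\title{Minimum Panel Length for Dynamic Logit Models\\ with Finite-State Feedback and General Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many periods are needed to identify a fixed effect dynamic logit model when the covariate responds to past outcomes through an individual-specific, time-homogeneous feedback process. Suppose that the feedback is carried by $r$ latent states and that the covariate, discrete or continuous, has more than $r$ support points and a nonzero coefficient. Then the parameters are generically point-identified if and only if $T\geq 2r+1$. The identifying moment conditions are explicit and follow from the Amitsur--Levitzki theorem. For a continuous covariate with an unrestricted first-order Markov kernel, no finite $T$ gives generic identification. For a Markov covariate with $K$ support points, $T=2K$ identifies both coefficients under every distribution of the heterogeneity, and no shorter panel has this property. The last result corrects a claim of Shin (2025).
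\end{abstract}

\textbf{JEL Codes:} C23, C25

\textbf{Keywords:} Dynamic Panel Logit, Sequential Exogeneity, Feedback, Hidden Markov Process, Moment Conditions, Polynomial Identities.

\section{Introduction}

Choices often change the circumstances in which later choices are made. Employment affects future wages and wealth, and these affect future employment. Persistence in a panel of binary outcomes can therefore reflect state dependence, feedback through the covariates, or permanent differences between individuals. This paper asks how long a panel must be to separate the three in a logit model when every individual has her own feedback process.

Individual effects cannot be estimated consistently from a short panel, so they have to be eliminated. Without feedback there are two established methods. The first conditions on a sufficient statistic (Chamberlain, 1980, 1985; Honor\'e and Kyriazidou, 2000). The second looks for moment functions whose mean is zero at every value of the effect (Bonhomme, 2012; Kitazawa, 2022; Honor\'e and Weidner, 2025). Dano, Honor\'e and Weidner (2026) obtain such functions by permuting outcomes across periods, with strictly exogenous covariates.

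With feedback, the available results are mostly negative. Bonhomme, Dano and Graham (2023) show that the coefficient of a binary covariate is not point-identified at any $T$ when the feedback is unrestricted, and they raise the question of Markovian feedback. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are robust to unrestricted feedback, and Botosaru, Loh and Muris (2026) characterize identified sets by convex separation. Point identification has been obtained from a special regressor (Honor\'e and Lewbel, 2002), from restrictions on the heterogeneity (Arellano and Carrasco, 2003), and from a parametric form of the feedback (Pigini and Bartolucci, 2022).

The closest work is Shin (2025), who studies a finitely supported covariate with an individual-specific, time-homogeneous Markov kernel. He proves that conditional likelihood identifies the state dependence $\rho$ when $T\geq3$ but never identifies the covariate coefficient $\beta$. It does identify $\beta$ when the kernel does not depend on the lagged covariate. He also asserts, for a binary covariate, that $\beta$ is not identified by any method at any $T$. Continuous covariates are left open.

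This paper finds the exact panel length at which identification begins. We allow discrete and continuous covariate vectors, and we let the feedback be carried by a latent state with $r$ values, so that the observed process need not be Markov of any order. The results are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Feedback & Covariate & Failure & Identification\\
\midrule
$r$ latent states & more than $r$ values & $T\leq 2r$ & $T\geq 2r+1$\\
Markov, mixture of $r$ densities & continuous & $T\leq 2r$ & $T\geq 2r+1$\\
Markov & continuous & every $T$ & \\
Markov & $K$ values & $T\leq 2K-1$ & $T\geq 2K$\\
\bottomrule
\end{tabular}
\end{center}
In the first three rows, failure occurs on a dense set of heterogeneity distributions whenever $\beta\neq0$, and identification holds on an open dense set. In the last row, failure occurs for almost every parameter value and every sufficiently rich distribution, and identification holds without exception. Thus the conclusion that no panel is long enough is correct for a continuous Markov covariate, but not for a finitely supported one.

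The moment conditions for $r$ states come from the identity of Amitsur and Levitzki (1950). The matching lower bound combines the classical staircase argument, which shows that this identity has minimal degree, with the backward induction of Bonhomme, Dano and Graham (2023). Matrix identities have also been used to find linear relations among matrix product states (De Lazzari, Motwani and Seynnaeve, 2022). The results for finite support use the familiar description of transition counts as Euler walks.

Section \ref{sc:fail} sets out the model and the negative results. Section \ref{sc:id} gives the positive results, and Section \ref{sc:conc} concludes. All proofs are in the Appendix.

\section{Failure of Point-identification in Short Panels}\label{sc:fail}

\subsection{Model}

We observe $(X_i^{1:T},Y_i^{0:T})$ for $i=1,\dots,N$, with $Y_{it}\in\{0,1\}$ and $X_{it}\in\mathbb{R}^d$. Put $Z_{it}=(Y_{it-1},X_{it}')'$ and $\theta=(\rho,\beta')'$. The outcomes satisfy
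\begin{equation}\label{eq:model}
Y_{it}=\ind\{\theta'Z_{it}+\alpha_i\geq u_{it}\},\qquad t=1,\dots,T.
\end{equation}
The initial condition is $Z_{i1}$, and period $0$ is not counted in $T$. The \emph{type} $\tau_i$ of an individual consists of $\alpha_i$ and her feedback process. We drop the index $i$ and maintain the next three assumptions throughout.

\begin{assumption}[Sampling and parameter space]
Individuals are independent and identically distributed, and $\theta$ is an interior point of a compact set $\Theta\subset\mathbb{R}^{d+1}$.
\end{assumption}

\begin{assumption}[Covariate]
There is a probability measure $\nu$ whose support $\X\subset\mathbb{R}^d$ is compact and not contained in an affine hyperplane. The law of $X_1$ and all feedback kernels have densities with respect to $\nu$.
\end{assumption}

\begin{assumption}[Logistic errors]
Given $\tau$, $X^{1:t}$, $Y^{0:t-1}$ and any latent states up to period $t$, the error $u_t$ has the logistic distribution function $F$.
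\end{assumption}

We call the covariate continuous if $\nu$ has no atoms. Two forms of feedback are considered.

\begin{assumption}[Markov feedback]\label{as:markov}
Given $\tau$ and the history through period $t$, $X_{t+1}$ has density $G(\cdot\mid X_t,Y_t)$. The kernel $G$ is part of $\tau$ and does not depend on $t$.
\end{assumption}

\begin{assumption}[Feedback with $r$ states]\label{as:states}
There is a latent state $S_t\in\{1,\dots,r\}$, and $S_1$ has law $\pi$ given $(Z_1,\tau)$. Given $\tau$ and the observed and latent history through period $t$, the density of $(X_{t+1},S_{t+1})$ at $(x,s)$ is the $(S_t,s)$ entry of a nonnegative $r\times r$ matrix $\G(Y_t,x)$, where $\int\G(y,x)\one\,\nu(dx)=\one$. Both $\pi$ and $\G$ are part of $\tau$.
\end{assumption}

The two assumptions hold together if
\begin{equation}\label{eq:mixture}
G(\tilde x\mid x,y)=a(x)'g(y,\tilde x),
\end{equation}
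where $a(x)$ is a probability vector and $g(y,\cdot)$ is a vector of $r$ densities. To see this, take $\G(y,x)=g(y,x)a(x)'$ and $\pi=a(X_1)$. No functional form is imposed on $a$ or $g$. The case $r=1$ is feedback from the lagged outcome alone, as in Assumption 3.1 of Shin (2025).

Let $H$ be the joint distribution of $(Z_1,\tau)$. We write $\mathcal{M}$, $\mathcal{H}_r$ and $\mathcal{M}_r$ for the classes of all $H$ under Assumption \ref{as:markov}, Assumption \ref{as:states} and equation \eqref{eq:mixture}, respectively. Each class carries the total variation distance. Let $p_{\theta,H}$ be the density of the data. Within a given class, the \emph{identified set} consists of those $\tilde\theta\in\Theta$ for which $p_{\tilde\theta,\tilde H}=p_{\theta,H}$ for some $\tilde H$ in the class. We say that $\theta$ is \emph{generically identified} if this set equals $\{\theta\}$ for an open dense set of $H$.

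Under Assumption \ref{as:states}, the density of a path given $(Z_1,\tau)$ is
\begin{equation}\label{eq:lik}
e^{\theta'W}\,\frac{\exp(\alpha\sum_{t=1}^Ty_t)}{\prod_{t=1}^T(1+e^{\alpha+\theta'z_t})}\;\pi'\G(z_2)\cdots\G(z_T)\one,
\qquad W=\sum_{t=1}^Ty_tz_t .
\end{equation}

\subsection{Failure under Feedback with $r$ States}

The first lemma rules out every bounded moment function when $T\leq2r$, and it does so with a uniform bound.

\begin{lemma}\label{lm:nomoment}
Let $\mathcal{H}$ be $\mathcal{H}_r$, or $\mathcal{M}_r$ with a continuous covariate. If $\beta\neq0$ and $T\leq2r$, there is $M<\infty$ such that every bounded function $\phi$ of the data satisfies
\[
\operatorname{ess\,sup}|\phi|\leq M\|\phi\|_*,\qquad\text{where }\|\phi\|_*=\sup_{H\in\mathcal{H}}|E_{\theta,H}\phi|.
\]
\end{lemma}

The bound allows us to construct exactly equivalent distributions, even when the sample space is infinite.

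\begin{proposition}\label{pp:fail_r}
Under the conditions of Lemma \ref{lm:nomoment}, the identified set contains a neighborhood of $\theta$ for a dense set of $H\in\mathcal{H}$.
\end{proposition}

Since $\mathcal{M}$ contains $\mathcal{M}_r$ for every $r$, the same construction has the following consequence.

\begin{corollary}\label{cr:never}
Let the covariate be continuous and $\beta\neq0$. For every $T$, the identified set contains a neighborhood of $\theta$ for a dense set of $H\in\mathcal{M}$.
\end{corollary}

\subsection{Failure under Markov Feedback on a Finite Support}\label{ssc:finite}

Let $\X$ have $K\geq2$ points $\xi_1,\dots,\xi_K$, which we identify with their labels $1,\dots,K$. Let $\mathcal{M}^+\subset\mathcal{M}$ be the class with strictly positive kernels. This is the model of Assumption 2.5 in Shin (2025). Put $A=e^\alpha$, $C=e^\rho$, $B_j=e^{\beta'\xi_j}$, and
\begin{equation}\label{eq:Q}
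Q_y(i,j)=\frac{(AB_i)^y\,G(j\mid i,y)}{1+AC^yB_j},\qquad v_y(j)=(AB_j)^y .
\end{equation}
Given $\tau$ and $(Y_0,X_1)=(y_0,s)$, a path has probability
\begin{equation}\label{eq:monomial}
\frac{C^{\sum_{t=1}^Ty_{t-1}y_t}}{1+AC^{y_0}B_s}\times\underbrace{Q_{y_1}(s,x_2)\cdots Q_{y_{T-1}}(x_{T-1},x_T)\,v_{y_T}(x_T)}_{\text{monomial of the path}} .
\end{equation}
The rows of $G$ sum to one if and only if
\begin{equation}\label{eq:addup}
Q_y(v_0+C^yv_1)=v_y,\qquad y=0,1 .
\end{equation}

\begin{definition}
Regard $Q$ and $v$ as indeterminates. A \textbf{path polynomial} of degree $n$ from $s$ is a linear combination of the monomials of paths with $x_1=s$ and $n+1$ periods.
\end{definition}

Paths with the same monomial have proportional probabilities, and the ratio involves only $\rho$. These are the relations used by conditional likelihood. In a short panel there are no others.

\begin{lemma}\label{lm:indep}
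Suppose that the $2K$ numbers $\rho y+\beta'\xi_j$ are distinct. A path polynomial of degree at most $2K-2$ that vanishes at \eqref{eq:Q} for all $\alpha$ and all positive $G$ is the zero polynomial.
\end{lemma}

Call $H$ \emph{rich} if, for each initial condition of positive probability, the vectors of path probabilities of the types in its conditional support span the same linear space as those of all types. Path probabilities are analytic in $\tau$. Richness therefore holds if these supports have nonempty interior. It also holds for almost every finite support with at least as many points as there are paths.

\begin{proposition}\label{pp:fail_K}
Suppose that the $2K$ numbers $\rho y+\beta'\xi_j$ are distinct and $T\leq2K-1$. For every rich $H\in\mathcal{M}^+$, the identified set contains $(\rho,\tilde\beta)$ for all $\tilde\beta$ near $\beta$.
\end{proposition}

\section{Identification with One Additional Period}\label{sc:id}

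\subsection{Feedback with $r$ States}

Let $T=2r+1$, and discard any later periods. Hold $z_1$ and $y_T$ fixed. Every reordering of $z_2,\dots,z_T$ is again a path, and the fraction in \eqref{eq:lik} is the same for all of them. The matrix product changes with the order, so conditioning does not remove it. A signed sum over the orderings does. The theorem of Amitsur and Levitzki (1950) states that any $2r$ real $r\times r$ matrices satisfy
\begin{equation}\label{eq:AL}
\sum_{\sigma}\sgn(\sigma)\,M_{\sigma(1)}\cdots M_{\sigma(2r)}=0,
\end{equation}
where $\sigma$ runs over the permutations of $\{1,\dots,2r\}$.

\begin{definition}
An \textbf{instrument} is a bounded function $h(Z_1,Y_T;Z_2,\dots,Z_T)$ that changes sign when any two of $Z_2,\dots,Z_T$ are exchanged. Its moment at $\tilde\theta$ is $m_h(\tilde\theta;H)=E_{\theta,H}[h\,e^{-\tilde\theta'W}]$.
\end{definition}

An example is $\prod_{2\leq t<t'\leq T}\sgn(\gamma'Z_{t'}-\gamma'Z_t)$ for a fixed vector $\gamma$. It does not require covariate values to coincide across periods.

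\begin{proposition}\label{pp:id_r}
Let $\mathcal{H}$ be $\mathcal{H}_r$, or $\mathcal{M}_r$ with a continuous covariate, and let $T=2r+1$.
\begin{enumerate}
\item[(i)] $m_h(\theta;H)=0$ for every instrument $h$ and every $H\in\mathcal{H}$.
\item[(ii)] Suppose that $\X$ has more than $r$ points. For every $H$ in an open dense subset of $\mathcal{H}$, there are finitely many instruments whose moments have $\theta$ as their only common zero in $\Theta$ and have a Jacobian of rank $d+1$ at $\theta$.
\end{enumerate}
\end{proposition}

Together, Propositions \ref{pp:fail_r} and \ref{pp:id_r} show that a parameter with $\beta\neq0$ is generically identified if and only if $T\geq2r+1$, provided that $\X$ has more than $r$ points.

As an illustration, take $r=1$ and the two paths
\[
\begin{array}{ccccc}
&Y_0&(X_1,Y_1)&(X_2,Y_2)&(X_3,Y_3)\\\hline\hline
\text{I}:&y_0&(x_1,0)&(x,0)&(\tilde x,1)\\
\text{II}:&y_0&(x_1,0)&(\tilde x,0)&(x,1)
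\end{array}
\]
Here \eqref{eq:AL} says that scalars commute, and the two densities have ratio $e^{\beta'(\tilde x-x)}$. This is the comparison behind Proposition 3 of Shin (2025), which needs one period fewer for $\beta$ because $X_1$ is there drawn from the feedback kernel. For $r=2$, the comparison of two paths becomes a signed sum over the $24$ orderings of $Z_2,\dots,Z_5$.

\begin{remark}
The moment functions are bounded and smooth in $\tilde\theta$. With the instruments of part (ii) and a fixed positive definite weight matrix, the GMM estimator is therefore $\sqrt N$-consistent and asymptotically normal (Newey and McFadden, 1994, Theorems 2.6 and 3.4). No smoothing is needed for continuous covariates.
\end{remark}

\subsection{Markov Feedback on a Finite Support}

In the model of Section \ref{ssc:finite} we use a different construction, based on \eqref{eq:addup}. It produces a moment whose sign at a false parameter value is the same for all types, so no exceptional set of distributions arises.

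\begin{proposition}\label{pp:id_K}
Let $\X$ have $K$ points, each of which is taken by $X_1$ with positive probability. If $T\geq2K$, the identified set is $\{\theta\}$ for every $\theta$ and every $H\in\mathcal{M}^+$.
\end{proposition}

By Proposition \ref{pp:fail_K}, the number $2K$ cannot be lowered in this statement.

\begin{remark}
Proposition 2 of Shin (2025) asserts that $\beta$ is not identified for any $T$ when $K=2$, $\rho=0$ and the heterogeneity has finite support. That specification is contained in $\mathcal{M}^+$, so Proposition \ref{pp:id_K} contradicts the assertion for $T\geq4$. Lemmas 1 and 2 of that paper split a linear relation among path probabilities into groups of equal polynomial degree. This is not valid for inhomogeneous polynomials, as the relation $G+(1-G)-1=0$ shows. His result on conditional likelihood, Proposition 1, is unaffected.
\end{remark}

\section{Conclusion}\label{sc:conc}

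Under time-homogeneous feedback, the panel length needed to identify a dynamic logit model is governed by the number of states that carry the feedback. With $r$ latent states it is $2r+1$, however large the support of the covariate. With a Markov covariate it is $2K$ on $K$ points, and no finite length gives generic identification on a continuum.

Some questions remain. Proposition \ref{pp:id_r} is a generic statement, and we have not described its exceptional distributions. Proposition \ref{pp:fail_K} does not cover parameter values at which two indices coincide. Finally, the efficient choice of instruments is open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Amitsur, S. A., and Levitzki, J. (1950). Minimal identities for algebras. \emph{Proceedings of the American Mathematical Society}, 1, 449--463.

Arellano, M., and Carrasco, R. (2003). Binary choice panel data models with predetermined variables. \emph{Journal of Econometrics}, 115, 125--157.

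Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80, 1337--1385.

Bonhomme, S., Dano, K., and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. \emph{SERIEs}, 14, 315--351.

Bonhomme, S., Dano, K., and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Botosaru, I., Loh, I., and Muris, C. (2026). An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference. arXiv:2609.32076.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Review of Economic Studies}, 47, 225--238.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In \emph{Longitudinal Analysis of Labor Market Data}. Cambridge University Press.

Dano, K., Honor\'e, B. E., and Weidner, M. (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

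De Lazzari, C., Motwani, H. J., and Seynnaeve, T. (2022). The linear span of uniform matrix product states. \emph{SIGMA}, 18, 099.

Honor\'e, B. E., and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica}, 68, 839--874.

Honor\'e, B. E., and Lewbel, A. (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. \emph{Econometrica}, 70, 2053--2063.

Honor\'e, B. E., and Weidner, M. (2025). Moment conditions for dynamic panel logit models with fixed effects. \emph{Review of Economic Studies}. arXiv:2005.05942.

Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. \emph{Journal of Econometrics}, 229, 350--362.

Newey, W. K., and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4. Elsevier.

Pigini, C., and Bartolucci, F. (2022). Conditional inference for binary panel data models with predetermined covariates. \emph{Econometrics and Statistics}, 23, 83--104.

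Shin, S. (2025). Sufficient statistics for Markovian feedback process and unobserved heterogeneity in dynamic panel logit models. arXiv:2511.02816, version of May 2026.
\endgroup

\appendix
\section{Proofs of Propositions and Lemmas}

\subsection{Proof of Lemma \ref{lm:nomoment}}

We use induction on $T$. Constants $M_1,M_2,\dots$ do not depend on $\phi$, and $e_j$ denotes a unit vector.

For $T=1$, fix $\alpha$ and concentrate $Z_1$ on an arbitrary set of positive measure. This gives
\[
\big|\phi(z_1,0)+F(\alpha+\theta'z_1)\{\phi(z_1,1)-\phi(z_1,0)\}\big|\leq\|\phi\|_*\quad\text{almost everywhere.}
\]
The values $\alpha=0,1$ and the compactness of $\X$ yield the claim. Now let $n=T-1$, so that $1\leq n\leq2r-1$.

\medskip\noindent\emph{Step 1: a finite alphabet.} Take letters $l\in\{0,\dots,n\}$, probability vectors $a(l)\in\mathbb{R}^r$, and nonnegative vectors $g_y(l)\in\mathbb{R}^r$ with $\sum_lg_y(l)=\one$. Put $\G(y,l)=g_y(l)a(l)'$ and
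\[
\Gamma(y^{1:n},l^{1:n})=e_r'\,\G(y_1,l_1)\cdots\G(y_n,l_n)\one .
\]
Let $\mathcal{V}$ be the linear span of all such functions $\Gamma$. We claim that for each $\bar y\in\{0,1\}^n$, $\mathcal{V}$ contains
\begin{equation}\label{eq:contrast}
\ind\{y^{1:n}=\bar y\}\Big(\ind\{l^{1:n}=(1,\dots,n-1,n)\}-\ind\{l^{1:n}=(1,\dots,n-1,0)\}\Big).
\end{equation}

Since $\Gamma$ is polynomial in $(a,g)$, it stays in $\mathcal{V}$ when the nonnegativity constraints are dropped. It even lies in $\mathcal{V}$ for all real $(a,g)$ with
\[
a(0)'\one=1,\qquad \sum_lg_y(l)\,a(l)'\one=\one\quad(y=0,1).
\]
Indeed, if no $a(l)'\one$ is zero, we rescale $a(l)$ and $g_y(l)$. Otherwise we perturb the $a(l)$ with $l\geq1$, adjust $g_y(0)$, and use that $\mathcal{V}$ is closed.

Let $f_j=e_j$ and $f_j^*=e_j-e_r$ for $j<r$, and let $f_r=\one$ and $f_r^*=e_r$. These are dual bases. Put $s_0=s_n=r$ and $s_l=\lceil l/2\rceil\leq r-1$ for $0<l<n$. The edges $(s_{l-1},s_l)$ form the walk $r\to1\to1\to2\to2\to\cdots\to r$, and no other ordering of them is a walk from $r$ to $r$. Choose
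\[
a(l)=f^*_{s_l},\quad g_y(l)=\varepsilon_l\,\ind\{y=\bar y_l\}f_{s_{l-1}}\quad(1\leq l\leq n),\qquad a(0)=e_r,\quad g_y(0)=\one-g_y(n).
\]
This choice satisfies the conditions above for all real $\varepsilon_l$, because $a(l)'\one=0$ for $0<l<n$. Hence the coefficient of $\varepsilon_1\cdots\varepsilon_n$ in $\Gamma$ belongs to $\mathcal{V}$. In that coefficient each of the $n$ factors contributes a different $\varepsilon_l$, and the product vanishes unless the corresponding edges form a walk from $r$ to $r$. The coefficient is therefore \eqref{eq:contrast}.

\medskip\noindent\emph{Step 2: transfer to the model.} Fix $y_0$, a value $\alpha\in\{-1,0,1\}$, and sets $J,D_0,\dots,D_n\subset\X$ of positive measure. For a nonnegative array $\G(y,l)$ as in Step 1, let $Y_0=y_0$ and $X_1\sim\nu(\cdot\mid J)$, and give everyone the type with effect $\alpha$, $\pi=e_r$ and kernel
\[
\sum_l\G(y,l)\,\ind\{x\in D_l\}/\nu(D_l).
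\]
This distribution lies in $\mathcal{H}_r$. If the sets are pairwise disjoint it lies in $\mathcal{M}_r$, with $a(x)=a(l)$ on $D_l$ and $a(x)=e_r$ elsewhere.

Write $\omega=(y^{0:n},x^{1:n})$. Let $\Pi_\alpha(\omega)$ be the product of the logit probabilities of $y_1,\dots,y_n$, and put
\[
\phi_\alpha(\omega,x)=\phi(\omega,x,0)+F(\alpha+\rho y_n+\beta'x)\{\phi(\omega,x,1)-\phi(\omega,x,0)\}.
\]
Then $E\phi$ is the sum over $(y^{1:n},l^{1:n})$ of $\Gamma(y^{1:n},l^{1:n})$ times the average of $\Pi_\alpha\phi_\alpha$ over $J\times D_{l_1}\times\dots\times D_{l_n}$. By Step 1, for each $y^{0:n}$ the average of
\[
\Pi_\alpha(\omega)\{\phi_\alpha(\omega,x)-\phi_\alpha(\omega,\tilde x)\}
\]
over $(x^{1:n},x,\tilde x)\in J\times D_1\times\dots\times D_n\times D_0$ is at most $M_1\|\phi\|_*$ in absolute value. The constant $M_1$ does not depend on the sets.

A bound on the averages over all rectangles holds almost everywhere. If $\nu$ has no atoms, rectangles with pairwise disjoint sides suffice, since countably many of them cover the product space up to a null set. As $\Pi_\alpha$ is bounded away from zero,
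\begin{equation}\label{eq:diff}
|\phi_\alpha(\omega,x)-\phi_\alpha(\omega,\tilde x)|\leq M_2\|\phi\|_*\quad\text{almost everywhere, for }\alpha=-1,0,1 .
\end{equation}

\medskip\noindent\emph{Step 3: removing the last period.} If $c\neq\tilde c$, the functions $1$, $F(\alpha+c)$ and $F(\alpha+\tilde c)$ are linearly independent on $\{-1,0,1\}$. This is because a nontrivial combination has a nonzero numerator of degree at most two in $e^\alpha$. By compactness, the inverse of the associated $3\times3$ matrix is bounded when $c,\tilde c$ are bounded and $|c-\tilde c|\geq\eta>0$. Thus \eqref{eq:diff} gives, for all $y,\tilde y$,
\[
|\phi(\omega,x,y)-\phi(\omega,\tilde x,\tilde y)|\leq M_3\|\phi\|_*\quad\text{almost everywhere on }\{|\beta'(x-\tilde x)|\geq\eta\}.
\]
Since $\beta'x$ is not constant on $\X$, we can choose $\eta$ and sets $D^-,D^+$ of positive measure with $\inf_{D^+}\beta'x-\sup_{D^-}\beta'x\geq2\eta$. Every $x$ is $\eta$-separated in this sense from all of $D^-$ or from all of $D^+$.

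Let $\psi(\omega)$ be the average of $\phi(\omega,\cdot,0)$ over $D^-$. Then $|\phi-\psi|\leq2M_3\|\phi\|_*$ almost everywhere, and so $\|\psi\|_*\leq(1+2M_3)\|\phi\|_*$. The function $\psi$ involves only $T-1$ periods, and the induction hypothesis finishes the proof. \qed

\subsection{Proof of Proposition \ref{pp:fail_r} and Corollary \ref{cr:never}}

By Lemma \ref{lm:nomoment} and the Hahn--Banach theorem, the closed absolutely convex hull of $\{p_{\theta,H}:H\in\mathcal{H}\}$ in $L^1$ contains the ball of radius $1/M$. Choose $H_1,H_2,\ldots\in\mathcal{H}$ whose densities are dense in this family. Approximate a given $f\in L^1$ to within half its norm, and repeat with the remainder. This gives
\begin{equation}\label{eq:series}
f=\sum_{n\geq1}c_n\,p_{\theta,H_n},\qquad\sum_n|c_n|\leq2M\|f\|_1 .
\end{equation}

Let $H_0$ be the distribution to be approximated. For $c=(c_0,c_1,\dots)\in\ell^1$, put $P_\delta c=\sum_{n\geq0}c_np_{\theta+\delta,H_n}$. For a given type, the likelihood ratio of $\theta+\delta$ to $\theta$ is
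\[
\prod_{t=1}^T\frac{e^{y_t\delta'z_t}}{1+F(\alpha+\theta'z_t)(e^{\delta'z_t}-1)} .
\]
Choose $\eta_0>0$ such that $|e^{\delta'z}-1|\leq1/2$ for all $z\in\{0,1\}\times\X$ and all complex $\delta$ with $\|\delta\|_\infty\leq\eta_0$. On this set the ratio is analytic and bounded by $3^T$. By Cauchy's estimates, $p_{\theta+\delta,H_n}$ is a power series in $\delta$ whose coefficient at the multi-index $k$ has $L^1$ norm at most $3^T\eta_0^{-|k|}$. Apply \eqref{eq:series} to each coefficient. We obtain matrices $R_k$, of norm at most $2M3^T\eta_0^{-|k|}$ on $\ell^1$, such that
\[
P_\delta=P_0\,(I+R(\delta)),\qquad R(\delta)=\sum_{k\neq0}\delta^kR_k .
\]

Let $\bar R=\sum_{k\neq0}\eta^{|k|}|R_k|$, with absolute values taken entrywise. Its norm tends to zero with $\eta$. For small $\eta$ define
\[
c=\sum_{j\geq0}(2\bar R)^je_0 .
\]
Then $c\geq0$ and $\bar Rc\leq c/2$, and $c\to e_0$ in $\ell^1$ as $\eta\to0$. For real $\delta$ with $\|\delta\|_\infty\leq\eta$, the vector $\tilde c=\sum_{j\geq0}(-R(\delta))^jc$ satisfies
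\[
\tilde c\geq c-\sum_{j\geq1}2^{-j}c=0,\qquad P_\delta\tilde c=P_0c .
\]
Integrating the last equality shows that $c$ and $\tilde c$ have the same sum. After normalization, $H=\sum_nc_nH_n$ and $\tilde H=\sum_n\tilde c_nH_n$ belong to $\mathcal{H}$ and satisfy $p_{\theta+\delta,\tilde H}=p_{\theta,H}$. The distribution $H$ does not depend on $\delta$ and tends to $H_0$ as $\eta\to0$. This proves the proposition.

For the corollary, take any $H_0\in\mathcal{M}$ and take $H_1,H_2,\dots$ from $\mathcal{M}_r$ with $2r\geq T$. The argument used no property of the feedback under $H_0$, and the mixtures lie in $\mathcal{M}$. \qed

\subsection{Proof of Lemma \ref{lm:indep}}

The proof is an induction in which covariate values are deleted or merged, so we first enlarge the setting. All variables in this subsection are complex. The $2K$ numbers $C^yB_j$ are distinct, and in particular $C\neq1$.

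A \emph{system} consists of a set $U\subset\{1,\dots,K\}$ of $k\geq1$ columns, a partition of $U$ into $b$ blocks, and a finite set of rows. One block is the start block. Each row $\sigma$ has a label $y(\sigma)\in\{0,1\}$ and is assigned to a block. We require that no block has more rows of either label than it has columns.

The variable $q_{\sigma j}$ is regarded as an edge from the block of $\sigma$ to the block of $j$. A monomial in $q$ is a \emph{walk to} the block $\mathcal{C}$ if its edges can be ordered into a walk from the start block to $\mathcal{C}$. By Euler's theorem, this holds if and only if its in-degrees and out-degrees balance as for such a walk and all its edges are connected to the start block. Deleting a loop from a walk leaves a walk.

With further variables $w_y(j)$, put $\ell_\sigma=\sum_jq_{\sigma j}w_{y(\sigma)}(j)$. A \emph{solution} is a triple $(q,A,v)$ with $v\in\mathbb{C}^U$ such that, for
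\[
w_y(j)=(1+AC^yB_j)\,v(j),
\]
both vectors $w_0$ and $w_1$ are nonzero and every $\ell_\sigma$ is zero.

A \emph{walk form} is a linear combination of terms $m\,w_y(j')$, where $m$ is a walk to the block of $j'$, with two homogeneity properties. All terms have the same degree in each row. There are also integers $\delta_j\geq0$ such that each term has degree $\delta_j+\ind\{j=j'\}$ in column $j$ of $q$. The degree of the form is $1+\sum_j\delta_j$. We use four facts.

\begin{enumerate}
\item[(F1)] \emph{A polynomial that vanishes at the solutions over a Zariski dense set of $(A,v)$ vanishes at all solutions. The same holds with $A$ fixed.} Near any solution, each equation $\ell_\sigma=0$ can be solved for one variable of row $\sigma$. The polynomial then becomes a rational function of the other variables that vanishes on a Zariski dense set.

\item[(F2)] \emph{A row in which a polynomial is homogeneous of degree $e$ can be split into $e$ rows of degree one.} Substitute a sum of $e$ new rows with the same label and block, and keep the multilinear part. This preserves walks and vanishing at solutions. Setting the new rows equal returns $e!$ times the original polynomial. Rows of degree zero are simply dropped.

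\item[(F3)] \emph{Let $\Delta$ be an $e\times e$ minor of $q$ that takes equally many rows and columns from each block. If $\chi\neq0$ is divisible by $\Delta$ and each of its monomials is a walk visiting every block, then $\deg\chi\geq e+b-1$.} Otherwise a monomial of $\chi/\Delta$ has fewer than $b-1$ edges. It then has no edge across some division of the blocks into two nonempty groups. Setting all crossing variables to zero leaves both $\chi/\Delta$ and $\Delta$ nonzero but annihilates $\chi$, a contradiction.

\item[(F4)] \emph{If a walk form equals $\sum_\sigma\Psi_\sigma(q)\ell_\sigma$, then each $\Psi_\sigma$ is a combination of walks to the block of $\sigma$.} There are at most $k$ rows of each label, so the $\ell_\sigma$ are linearly independent over $\mathbb{C}[q]$. The $\Psi_\sigma$ are therefore unique, and they inherit homogeneity and the required balance. Let $m$ be a monomial of $\Psi_\sigma$, and let $\mathcal{D}$ be the set of blocks that $m$ connects to the start. By balance, $\mathcal{D}$ contains the block of $\sigma$. Set to zero the edges between $\mathcal{D}$ and its complement, and the variables $w_y(j)$ outside $\mathcal{D}$. The walk form now involves only variables inside $\mathcal{D}$. The forms $\ell$ of rows outside $\mathcal{D}$ vanish, and those of rows inside $\mathcal{D}$ remain independent by the bound on rows per block. Hence what remains of $\Psi_\sigma$, which includes $m$, has no edge outside $\mathcal{D}$.
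\end{enumerate}

\begin{lemma}\label{lm:scalar}
Fix a column $c$ and a label $y$ such that the block of $c$ has fewer rows of label $y$ than columns. Let $\chi\neq0$ be a combination of walks to that block, homogeneous in each row and each column. If $\chi$ vanishes at all solutions with $A=-1/(C^yB_c)$, then $\deg\chi\geq k+b-2$.
\end{lemma}

\begin{proof}
We use induction on the degree. The case $k=1$ is trivial, so let $k\geq2$. At the given $A$, the factor $1+AC^yB_c$ is zero and the other $2k-1$ such factors are not. Every column $j\neq c$ occurs in $\chi$, because $v=e_j$ and a zero column $j$ give a solution whatever the other variables are.

Suppose that column $c$ does not occur. With $v(c)=1$, the equations of label $1-y$ can be met by adjusting column $c$. So $\chi$ vanishes whenever the rows of label $y$, restricted to $U\setminus\{c\}$, have a nonzero null vector. There are at most $k-1$ such rows. As $\chi\neq0$, there are exactly $k-1$, and their determinant, being irreducible, divides $\chi$. Each monomial of $\chi$ ends in the block of $c$ and uses a row of every other block. By (F3), $\deg\chi\geq k+b-2$.

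Now suppose that all columns occur and that $\deg\chi\leq k+b-3$. At least three blocks then have all their columns of degree one. Choose such a block $\mathcal{C}$ that is neither the start block nor the block of $c$. By balance its rows have total degree $|\mathcal{C}|$, so by (F2) we may assume that it has exactly $|\mathcal{C}|$ rows, each of degree one. Pick a row $\sigma$ and a column $j$ of $\mathcal{C}$.

If $q_{\sigma j}$ occurs in $\chi$, then $|\mathcal{C}|\geq2$, since otherwise this loop could not be reached from the start. Its coefficient satisfies the hypotheses in the system without row $\sigma$ and column $j$. To see the vanishing, extend a solution by $v(j)=0$ and let row $\sigma$ be $e_j'$. By induction $\deg\chi-1\geq(k-1)+b-2$, a contradiction.

If $q_{\sigma j}$ does not occur, write $\chi=\sum_{j'\neq j}q_{\sigma j'}\chi_{j'}$. When $v(j)\neq0$, the equation $\ell_\sigma=0$ can be met by adjusting $q_{\sigma j}$. By (F1), each $\chi_{j'}$ vanishes at the solutions, with the given $A$, of the system without row $\sigma$. Take $\chi_{j'}\neq0$ and merge $\mathcal{C}$ with the block of $j'$ if they differ. Then $q_{\sigma j'}$ is a loop and $\chi_{j'}$ satisfies the hypotheses. By induction $\deg\chi-1\geq k+(b-1)-2$, again a contradiction.
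\end{proof}

\begin{lemma}\label{lm:form}
A walk form $\varphi$ of degree $n\leq k+b-2$ that vanishes at all solutions equals $\sum_\sigma\Psi_\sigma(q)\ell_\sigma$ for some polynomials $\Psi_\sigma$.
\end{lemma}

\begin{proof}
We use induction on $n$. Case 1 includes $n=1$.

\medskip\noindent\emph{Case 1: $\delta_c=0$ for some column $c$.} The terms involving column $c$ can be written as
\[
\sum_\sigma q_{\sigma c}\big\{\psi_\sigma w_{y(\sigma)}(c)+\chi_\sigma w_{1-y(\sigma)}(c)\big\},
\]
with $\psi_\sigma$ and $\chi_\sigma$ free of that column. Put $g_y=\sum_{y(\sigma)=y}q_{\sigma c}\chi_\sigma$. Its monomials occur in $\varphi$, so they are walks. We have
\[
\varphi-\sum_\sigma\psi_\sigma\ell_\sigma=\varphi_0+g_0w_1(c)+g_1w_0(c),
\]
where $\varphi_0$ involves neither column $c$ nor $w_0(c),w_1(c)$. Solving each $\ell_\sigma=0$ for $q_{\sigma c}$ gives the identity
\[
\varphi_0=\sum_{y=0}^1\frac{1+AC^{1-y}B_c}{1+AC^yB_c}\sum_{j\neq c}(1+AC^yB_j)\,v(j)\sum_{y(\sigma)=y}\chi_\sigma q_{\sigma j}.
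\]
The left side is polynomial in $A$, so the residues at the two distinct poles vanish. Hence $\sum_{y(\sigma)=y}\chi_\sigma q_{\sigma j}=0$ for both $y$ and all $j\neq c$. It follows that $\varphi_0=0$, because the $w_y(j)$ are linearly independent functions of $(A,v)$.

It also follows that $g_y$ vanishes whenever, in the rows of label $y$, column $c$ is a combination of the other columns. With fewer than $k$ such rows this is generically the case, and $g_y=0$. With $k$ such rows their determinant divides $g_y$, and $g_y\neq0$ would give $n\geq k+b-1$ by (F3). Thus $g_0=g_1=0$ and $\varphi=\sum_\sigma\psi_\sigma\ell_\sigma$.

\medskip\noindent\emph{Case 2: all $\delta_j\geq1$.} Since $\sum_j(\delta_j-1)=n-1-k\leq b-3$, there is a block $\mathcal{C}$, other than the start block, on which all $\delta_j=1$. By balance and (F2), we may assume that it has exactly $|\mathcal{C}|$ rows, each of degree one. Pick a row $\sigma_0$ and a column $c$ of $\mathcal{C}$, and put $y=y(\sigma_0)$. We remove the variable $q_{\sigma_0c}$ by subtracting combinations of the $\ell_\sigma$.

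First, let $\varphi'$ be the coefficient of $q_{\sigma_0c}$ in the terms without $w_0(c)$ or $w_1(c)$. If $|\mathcal{C}|=1$, then $\varphi'=0$, because the loop could not be reached. Otherwise $\varphi'$ is a walk form of degree $n-1$ in the system without row $\sigma_0$ and column $c$. It vanishes at the solutions of that system, as we see by taking $v(c)=0$ and row $\sigma_0$ equal to $e_c'$. By induction, $\varphi'=\sum_{\sigma\neq\sigma_0}\Psi_\sigma\ell'_\sigma$, where $\ell'_\sigma$ omits column $c$. By (F4), $q_{\sigma_0c}\sum_{\sigma\neq\sigma_0}\Psi_\sigma\ell_\sigma$ is a walk form with the same degrees as $\varphi$. Here the loop can be inserted because each term uses the other rows of $\mathcal{C}$. Subtracting this form, we may assume $\varphi'=0$.

The remaining terms with $q_{\sigma_0c}$ are $q_{\sigma_0c}\{\psi w_y(c)+\chi w_{1-y}(c)\}$, where $\psi$ and $\chi$ are combinations of walks to $\mathcal{C}$. Subtracting the walk form $\psi\ell_{\sigma_0}$, we may assume $\psi=0$. At $A=-1/(C^yB_c)$, the row $e_c'$ satisfies $\ell_{\sigma_0}=0$ and makes $\varphi$ equal to $\chi w_{1-y}(c)$. By (F1), $\chi$ vanishes at all solutions with this $A$ of the system without row $\sigma_0$. In that system $\mathcal{C}$ has $|\mathcal{C}|-1$ rows. As $n-1<k+b-2$, Lemma \ref{lm:scalar} gives $\chi=0$.

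Now $\varphi=\sum_{j\neq c}q_{\sigma_0j}\varphi_j$. For generic $(A,v)$, the equation $\ell_{\sigma_0}=0$ can be met by adjusting $q_{\sigma_0c}$. By (F1), each $\varphi_j$ vanishes at the solutions of the system without row $\sigma_0$. After $\mathcal{C}$ is merged with the block of $j$, if they differ, $\varphi_j$ is a walk form of degree $n-1\leq k+(b-1)-2$. By induction each $\varphi_j$ is a combination of the $\ell_\sigma$, and hence so is $\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:indep}]
Let $\Phi$ be such a path polynomial, of degree $n$. If $n=0$, it takes the value $c_0+c_1AB_s$ for all $A>0$, so $c_0=c_1=0$.

Let $n\geq1$. Use the system with $K$ singleton blocks, start block $\{s\}$, and the rows of $Q_0$ and $Q_1$. Put $w_y=v_0+C^yv_1$, which is an invertible change of variables because $C\neq1$.

Fix $A>0$ and $v_y(j)=(AB_j)^y$. The positive solutions $Q$ of \eqref{eq:addup} are Zariski dense among its complex solutions, so $\Phi$ vanishes at all of these. For any $v$ with nonzero entries, multiplying $Q_y(i,j)$ by $v(i)/v(j)$ and $v_y(j)$ by $v(j)$ multiplies $\Phi$ by $v(s)$. Multiplying $Q$ by $\lambda$ multiplies $\Phi$ by $\lambda^n$. Thus $\Phi=0$ whenever $v_y(j)=(AB_j)^yv(j)$ and $Q_yw_y=\lambda v_y$ with $\lambda\neq0$. Letting $\lambda\to0$ and using (F1), we find that $\Phi$ vanishes at all solutions.

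Rows of a solution can be rescaled separately, so each component of $\Phi$ with fixed row degrees also vanishes at all solutions. Each component is a walk form, with $\delta_j$ equal to the number of departures from $j$ minus $\ind\{j=s\}$. Since $n\leq2K-2$, Lemma \ref{lm:form} and (F4) give
\[
\Phi=\sum_{i,y}\Psi_{i,y}(Q)\,(Q_yw_y)(i),
\]
where $\Psi_{i,y}$ is a combination of walks of length $n-1$ from $s$ to $i$. By \eqref{eq:addup}, the path polynomial $\sum_{i,y}\Psi_{i,y}v_y(i)$ of degree $n-1$ agrees with $\Phi$ at \eqref{eq:Q}. By induction it is zero, and so $\Phi=0$.
\end{proof}

\subsection{Proof of Proposition \ref{pp:fail_K}}

Fix an initial condition of positive probability. Let $\mathcal{L}$ be the space of functions of the path that equal $C^{\sum_ty_{t-1}y_t}$ times a function of its monomial. By \eqref{eq:monomial}, $\mathcal{L}$ contains the vector $p(\tilde\beta,\tau)$ of path probabilities at $(\rho,\tilde\beta)$, for all $\tilde\beta$ and $\tau$. By Lemma \ref{lm:indep}, the vectors $p(\beta,\tau)$ span $\mathcal{L}$.

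Let $\bar p$ be the observed vector of conditional path probabilities. A linear functional on $\mathcal{L}$ that is nonnegative at every $p(\beta,\tau)$ and zero at $\bar p$ vanishes on the conditional support of $\tau$. By richness it is zero. So $\bar p$ lies in the interior, relative to $\mathcal{L}$, of the convex cone generated by the $p(\beta,\tau)$. We can therefore write $\bar p=\sum_jc_jp(\beta,\tau_j)$, with all $c_j>0$ and finitely many vectors that span $\mathcal{L}$.

For $\tilde\beta$ near $\beta$, the equation $\bar p=\sum_j\tilde c_jp(\tilde\beta,\tau_j)$ then has a solution $\tilde c$ near $c$. Its entries are positive, and summing over paths shows that they add to one. Doing this for each initial condition gives the required $\tilde H$. \qed

\subsection{Proof of Proposition \ref{pp:id_r}}

\emph{Part (i).} Condition on $(Z_1,\tau)$ and fix $y_T$. By \eqref{eq:lik}, the integrand is $h$ times a symmetric function of $z_2,\dots,z_T$ times $\pi'\G(z_2)\cdots\G(z_T)\one$. Averaging over permutations of the integration variables replaces the matrix product by a multiple of the left side of \eqref{eq:AL}. The integral is therefore zero.

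\medskip\noindent\emph{Part (ii), Step 1: a distribution under which only two orderings matter.} Let $\iota,\zeta\in\mathcal{Z}=\{0,1\}\times\X$ have neighborhoods $U,V$. We construct an instrument $h$ that vanishes unless $Z_1\in U$, and $H\in\mathcal{H}$ with $Z_1\in U$ almost surely, such that
\begin{equation}\label{eq:two}
m_h(\theta-\delta;H)=\int e^{\delta'w}\big(e^{\delta'(z_1-z)}-1\big)\,\mu(dw,dz_1,dz)\quad\text{for all }\delta .
\end{equation}
Here $\mu$ is a nonzero finite positive measure with bounded support, concentrated on $z_1\in U$ and $z\in V$.

Let $\bar y$ be the first coordinate of $\zeta$. Choose disjoint cells $D_1,\dots,D_{2r}\subset\mathcal{Z}$ of positive measure, each with a constant first coordinate, with $r$ cells for each value of that coordinate. We require that $D_1$ has first coordinate $1-\bar y$, that $D_2\subset V$, and that $D_2$ and, if $r\geq2$, $D_3$ have first coordinate $\bar y$. Because $\X$ has more than $r$ points, we can also leave one spare cell for each value of the first coordinate. Draw $Z_1$ from a cell of positive measure inside $U$. If $\nu$ has no atoms, take all these cells with disjoint projections on $\X$.

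Let
\[
(E_1,\dots,E_{2r})=(e_1e_1',\;e_1e_1',\;e_1e_2',\;e_2e_2',\;\dots,\;e_{r-1}e_r',\;e_re_r').
\]
Set $\alpha=0$ and $\pi=e_1$. On $D_l$, let $\G$ be constant with integral $E_l/(2r)$. Place the remaining transition mass on the spare cells, with next state $1$. This defines $H\in\mathcal{H}_r$, and $H\in\mathcal{M}_r$ if the projections are disjoint. Put
\[
h=\ind\{Z_1\in U,\;Y_T=\bar y\}\,\det\big(\ind\{Z_{t+1}\in D_l\}\big)_{t,l\leq2r}.
\]
This is zero unless each $D_l$ is visited exactly once. The product $e_1'E_{\sigma(1)}\cdots E_{\sigma(2r)}\one$ is nonzero only for the identity and for the exchange of $1$ and $2$.

So the only contributions come from $(z_2,z_3)=(\tilde z,z)$ and $(z_2,z_3)=(z,\tilde z)$, with $\tilde z\in D_1$ and $z\in D_2$. They have opposite signs, and their densities differ only in the factor $e^{\theta'W}$. Since $y_3=\bar y$ in both, their values of $W$ differ by $(1-2\bar y)(z_1-z)$. Replacing $h$ by $-h$ if $\bar y=1$ gives \eqref{eq:two}.

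\medskip\noindent\emph{Step 2: openness.} Fix finitely many instruments. Their moments and the first two derivatives in $\tilde\theta$ are bounded on bounded sets, and they depend continuously on $H$, uniformly on such sets. The moments always vanish at $\theta$. If the Jacobian at $\theta$ has full column rank under $H$, there is therefore an open ball $\mathcal{B}$ around $\theta$ such that, for all distributions near $H$, the rank is full and $\theta$ is the only zero in $\mathcal{B}$. Having no zero in the compact set $\Theta\setminus\mathcal{B}$ is also an open condition. Hence the set of $H$ with the property in (ii) is open.

\medskip\noindent\emph{Step 3: density.} Take any $H$. Choose affinely independent points $\iota_0,\dots,\iota_{d+1}\in\mathcal{Z}$ and disjoint neighborhoods of them.

Apply Step 1 to $(\iota,\zeta)=(\iota_j,\iota_0)$ for $j=1,\dots,d+1$, and let $H^*$ be the average of the resulting distributions. Only the $j$th of them contributes to the $j$th moment. By \eqref{eq:two}, the gradient of that moment at $\theta$ under $H^*$ is a nonzero multiple of a vector close to $\iota_j-\iota_0$. For small neighborhoods the Jacobian under $H^*$ is thus nonsingular. Its determinant under $(1-t)H+tH^*$ is then a nonzero polynomial in $t$. After an arbitrarily small change of $H$, we may assume that the Jacobian under $H$ is nonsingular. Let $\mathcal{B}$ be as in Step 2.

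Let $\tilde\theta\in\Theta\setminus\mathcal{B}$. For each $j=0,\dots,d+1$ there is $\zeta\in\mathcal{Z}$ with $(\theta-\tilde\theta)'(\iota_j-\zeta)\neq0$. Step 1, with small neighborhoods, gives a group of $d+2$ pairs $(h_j,H_j)$ with two properties. Each $m_{h_j}(\cdot\,;H_j)$ has no zero on an open set around $\tilde\theta$, and $m_{h_j}(\cdot\,;H_l)=0$ for $l\neq j$. Cover $\Theta\setminus\mathcal{B}$ by finitely many such open sets. Add to $H$ all distributions of the corresponding groups, each with its own positive weight, and normalize.

Consider one group, and fix the weights of the others. If its $d+2$ moments vanish at a point $\tilde\theta$ of its open set, then its $d+2$ weights equal a fixed smooth function of $\tilde\theta\in\mathbb{R}^{d+1}$. The range of that function is a Lebesgue null set in $\mathbb{R}^{d+2}$. By Fubini's theorem, for almost all weights the collected moments have no common zero in $\Theta\setminus\mathcal{B}$. Taking such weights arbitrarily small completes the proof. \qed

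\subsection{Proof of Proposition \ref{pp:id_K}}

Use the first $2K$ periods, and suppose that $p_{\tilde\theta,\tilde H}=p_{\theta,H}$.

\medskip\noindent\emph{Step 1: state dependence.} We use the comparison of Chamberlain (1985) and Shin (2025). Given an initial condition $(y_0,x_1)$ of positive probability, take the two three-period paths with $x_1=x_2=x_3$ and outcomes $(1,0,1-y_0)$ and $(0,1,1-y_0)$. They have the same monomial, so their probabilities have ratio $C^{2y_0-1}$. Hence $\tilde\rho=\rho$.

Suppose that $\tilde\beta\neq\beta$. Put $\tilde B_j=e^{\tilde\beta'\xi_j}$ and $t_j=\tilde B_j/B_j$. The $t_j$ are not all equal, because $\X$ is not contained in a hyperplane. Let $s$ maximize $t_j$ and let $l$ minimize it. Choose $a\notin\{s,l\}$ if $K\geq3$, and put $a=l$ if $K=2$.

\medskip\noindent\emph{Step 2: a path polynomial.} Let $\mathcal{P}$ be the $2K\times2K$ matrix with entry $Q_y(i,j)C^{yy'}$ in row $(i,y)$ and column $(j,y')$. With $v=(v_0,v_1)$, equation \eqref{eq:addup} reads $\mathcal{P}v=v$. From $\lambda I-\mathcal{P}$ keep the $K+1$ rows
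\[
(i,0)\text{ for }i\neq a,\qquad(s,1),\qquad(l,1),
\]
and call the resulting columns $L_{j,y'}$. Define
\[
D=\det\Big[L_{1,0},\dots,L_{K,0},\;\sum_j\tilde B_jv_0(j)L_{j,1}\Big].
\]
It is linear in $v$ and homogeneous of degree $K+1$ in $(\lambda,Q)$. Let $\hat D$ be obtained from $D$ by replacing each $\lambda^nv_0(j)$ with $(\mathcal{P}^nv)_0(j)$. Let $\Lambda$ be the product of the entries of $Q_0$ along a walk from $a$ to $l$ that visits each value other than $s$ exactly once, with $\Lambda=1$ if $K=2$. Then $\Phi=\Lambda\hat D$ has degree $2K-1$ in $Q$. We show that it is a path polynomial from $s$.

Give $Q_y(i,j)$ the weight $e_i-e_j$, give $v_y(j)$ the weight $e_j$, and give $\lambda$ the weight zero. Every term of $D$ and $\hat D$ has weight $e_s+e_l-e_a$, so every term of $\Phi$ has weight $e_s$. This is the balance condition for a walk from $s$ to the argument of $v$. The edges of $\Lambda$ connect all values other than $s$. By Euler's theorem, a term of $\Phi$ is therefore the monomial of a path as soon as it contains an edge between $s$ and another value.

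By balance, a term without such an edge contains $v_0(s)$ or $v_1(s)$. To isolate these terms, set $Q_y(s,j)=Q_y(j,s)=0$ and $v_y(j)=0$ for all $j\neq s$. Both $\mathcal{P}$ and the matrix defining $D$ become block diagonal, and $D$ becomes a polynomial multiple of
\[
\det(\lambda I-\mathcal{P}_s)\,v_0(s),\qquad\mathcal{P}_s=\begin{pmatrix}Q_0(s,s)&Q_0(s,s)\\Q_1(s,s)&CQ_1(s,s)\end{pmatrix}.
\]
Passing to $\hat D$ now substitutes $\mathcal{P}_s$ for $\lambda$, which gives zero by the Cayley--Hamilton theorem. So $\Phi$ has no such terms.

Choose $y_0$ such that $(y_0,s)$ has positive probability. By \eqref{eq:monomial}, there is a function $\phi$ of the data whose mean, given this initial condition and the type, is $\Phi/(1+AC^{y_0}B_s)$ evaluated at \eqref{eq:Q}. The function $\phi$ is determined by $C$ and the coefficients of $\Phi$. This formula for its mean therefore holds under both $\theta$ and $\tilde\theta$, with $\tilde B$ in place of $B$ in the second case.

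\medskip\noindent\emph{Step 3: the sign.} At \eqref{eq:Q} we have $\mathcal{P}v=v$, so $\hat D$ equals $D$ at $\lambda=1$. Under $\tilde\theta$, the same equation gives $\sum_jL_{j,0}+A\sum_j\tilde B_jL_{j,1}=0$. Hence $D=0$, and $\phi$ has conditional mean zero.

Under $\theta$, the matrix $P=\operatorname{diag}(v)^{-1}\mathcal{P}\operatorname{diag}(v)$ is the transition matrix of $(X_t,Y_t)$, and its entries are positive. Divide row $(i,y)$ of the matrix defining $D$ by $v_y(i)$, and multiply the last column by $A$. On the retained rows, the first $K$ columns become the columns $(j,0)$ of $I-P$. The last becomes the sum over $j$ of $t_j$ times column $(j,1)$ of $I-P$.

Let $O=\{(i,0):i\neq a\}$. The row sums of $P_{OO}$ are below one, so $\det(I-P_{OO})>0$. The Schur complement of $I-P_{OO}$ in $I-P$ is $I-R$, where $R$ is the positive transition matrix of the chain observed only outside $O$. Write $p_i$ for its entry from $(i,1)$ to $(a,0)$, and $R_{ij}$ for its entry from $(i,1)$ to $(j,1)$. Then $p_i+\sum_jR_{ij}=1$. Up to a positive factor and a sign that depends only on the ordering of rows and columns, $D$ equals
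\begin{multline*}
p_l\Big(t_s-\sum_jR_{sj}t_j\Big)-p_s\Big(t_l-\sum_jR_{lj}t_j\Big)\\
=p_sp_l(t_s-t_l)+p_l\sum_jR_{sj}(t_s-t_j)+p_s\sum_jR_{lj}(t_j-t_l)>0 .
\end{multline*}
Since $\Lambda>0$, the conditional mean of $\phi$ has the same strict sign for every type. Its mean given $(y_0,s)$ is thus nonzero under $(\theta,H)$ and zero under $(\tilde\theta,\tilde H)$. This contradiction shows that $\tilde\beta=\beta$. \qed

\end{document}
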